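\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title[A sharp finiteness principle for copula interpolation]
{A sharp finiteness principle for finite copula interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

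\begin{document}

\begin{abstract}
Fix a dimension $d\geq2$ and prescribe values, or intervals of values,
at finitely many points of the unit cube. We show that if every $m$ of
the constraints can be met by a copula, then a single copula meets all of
them up to a uniform error $O(m^{-1}\log^{d-1/2}m)$. For $k$-increasing
quasi-copulas with $2\leq k<d$, the corresponding error is
$O(m^{-(k-1)/(d-1)})$. The constants depend only on $d$, not on the
number or the position of the points. Both bounds are optimal up to a
constant factor, already for exact data. This determines the order of
the number of data points that a Farkas certificate must involve, in the
worst case, when the data are farther than $\eps$ from feasibility. The
upper bounds come from sparsifying certificates. For the lower bounds we
encode a system of averaging equations in interpolation data, using
rectangles of zero volume.
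\end{abstract}

\maketitle

\section{Introduction}

Let $E\subseteq[0,1]^d$ be finite, and attach an interval
$[a_x,b_x]\subseteq[0,1]$ to every $x\in E$. We denote such \emph{data}
by $D$ and call them \emph{exact} if $a_x=b_x$ for all $x$. For
$1\leq k\leq d$, let $\cQ_k$ be the set of $k$-increasing
$d$-quasi-copulas. Thus $\cQ_1$ consists of all quasi-copulas, $\cQ_2$ of
the supermodular ones, and $\cQ_d$ of the copulas. The finite
interpolation problem asks for $F\in\cQ_k$ with
\begin{equation}\label{eq:interpolation}
 a_x\leq F(x)\leq b_x,\qquad x\in E.
\end{equation}

For $k=1$ this problem is local. It is solvable as soon as it is solvable
on every pair of points; see \cite[Proposition~3.2]{OVZ}, which builds on
the one-point bounds of \cite{RU}. For copulas, pairs are not enough.
Values of a quasi-copula at two points are always attained by a copula
\cite{KlementEtAl}, but values at three points need not be
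\cite{DeBaetsEtAl}. Data on a chain form an exceptional case in which the
quasi-copula conditions suffice; see \cite{Ansari} for a recent account.

Omladi\v c, Vuk and Zalar \cite{OVZ} treated arbitrary finite $E$ and all
$k\geq2$. They reduced \eqref{eq:interpolation} to a linear system on the
grid generated by $E$, and they identified the criterion of Omladi\v c and
Stopar \cite{OmSt2020,OmSt2022} with the Farkas certificates of this
system. Their test is finite for each $E$, but it involves all the data
at once and grows quickly with $|E|$. They end by asking how to exploit
its redundancy and produce only the certificates that matter for given
data. A prior question is how much of the data a certificate has to
involve. Equivalently, how much of the locality of the case $k=1$
survives for $k\geq2$?

Call $D$ \emph{$m$-compatible with $\cQ_k$} if \eqref{eq:interpolation}
is solvable on every subset of $E$ with at most $m$ points. Define
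\[
 \delta_k(D):=\min_{F\in\cQ_k}\max_{x\in E}
 \operatorname{dist}\bigl(F(x),[a_x,b_x]\bigr),
\]
and let $\eps_{d,k}(m)$ be the supremum of $\delta_k(D)$ over all finite
data that are $m$-compatible with $\cQ_k$. The result quoted above says
that $\eps_{d,1}(m)=0$ for $m\geq2$. We determine the order of
$\eps_{d,k}(m)$ in all remaining cases.

\begin{theorem}[Sharp finiteness principle]\label{thm:main}
Let $2\leq k\leq d$ and $m\geq2$. Then, with constants depending only on
$d$,
\begin{equation}\label{eq:main}
 \eps_{d,k}(m)\asymp
 \begin{cases}
  m^{-(k-1)/(d-1)}, & 2\leq k<d,\\[1mm]
  m^{-1}(\log m)^{d-1/2}, & k=d.
 \end{cases}
\end{equation}
Moreover, there are exact data $D$ that are $m$-compatible with $\cQ_k$
and for which even $\delta_2(D)$ is at least a constant multiple of the
right-hand side.
\end{theorem}

Thus no finite $m$ decides exact solvability when $k\geq2$, but
$m$-point tests decide it approximately, uniformly in $E$. In dimension
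three the errors for $k=1,2,3$ have orders $0$, $m^{-1/2}$ and
$m^{-1}\log^{5/2}m$. For bivariate copulas the order is
$m^{-1}\log^{3/2}m$. Inverting \eqref{eq:main} gives the following.

\begin{corollary}[Size of certificates]\label{cor:certificates}
Fix $2\leq k\leq d$. Let $m(\eps)$ be the least integer such that all data
with $\delta_k(D)>\eps$ contain at most $m(\eps)$ points on which
\eqref{eq:interpolation} is unsolvable. As $\eps\to0$,
\[
 m(\eps)\asymp\eps^{-(d-1)/(k-1)}\quad\text{if }k<d,
 \qquad
 m(\eps)\asymp\eps^{-1}\log^{d-1/2}(1/\eps)\quad\text{if }k=d.
\]
\end{corollary}

By \cite[Theorems~4.4 and~5.4]{OVZ}, such a subset either violates the
pairwise conditions or has a Farkas certificate on its own grid. That
grid has at most $(m(\eps)+2)^d$ nodes, however large $E$ is.

Statements that deduce global solvability from solvability on small
subsets are called finiteness principles in the theory of Whitney
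extension \cite{BrudnyiShvartsman,Fefferman}. Theorem~\ref{thm:main} is
also an approximate Helly theorem, comparable in form to the Euclidean
one in \cite{ABMT}. We know of no earlier quantitative result of this
kind for \eqref{eq:interpolation} with $k\geq2$.

The upper bounds use the halving method of discrepancy theory
\cite{Matousek}. For copulas, the required discrepancy estimate is
Nikolov's bound for Tusn\'ady's problem \cite{Nikolov}. For $k<d$ we
prove an inequality for the volumes of dyadic boxes and combine it with a
rounding argument in the manner of Beck and Fiala \cite{BeckFiala}.

The lower bounds are the main part of the paper. Nikolov's exponent
$d-\frac12$ was recently shown to be optimal for discrepancy, by Wei
\cite{Wei} in the plane and by Wengiel \cite{Wengiel} and Lei \cite{Lei}
in all dimensions. The related small ball problem for the Brownian sheet
was solved in \cite{BNU,Wengiel}. These results show that halving cannot
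be improved, but they do not exclude a short certificate of a different
form. For that we need data whose inconsistency is spread over a constant
proportion of the points and cannot be detected in any small region.

We obtain such data from a tree of averaging equations, in which all
leaves are required to equal $1$ and the root to equal $0$. Half of the
leaf conditions can always be satisfied. The equations are enforced by
rectangles of zero volume, and the difficulty is to let the variables move
while using little total mass. For $k<d$ the variables share mass placed
near a hyperplane. For copulas we interleave many subtrees so that each
variable shares mass with its copies. Encodings of linear programs in
transportation problems go back to \cite{DeLoeraOnn}; here the encoding
must also tolerate errors and have optimal total mass.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} collects notation and the known results that we
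use. Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:encoding} describes the encoding of the averaging tree.
Sections~\ref{sec:lower-k} and~\ref{sec:lower-d} realize it for $k<d$ and
for $k=d$, respectively.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and take logarithms to base $2$. The
constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and
$\asymp$, depend only on $d$. Inequalities between vectors are
coordinatewise.

\subsection{\texorpdfstring{$k$-increasing}{k-increasing} quasi-copulas}

Let $J\subseteq[d]$. A \emph{$J$-box} is a product of intervals in the
coordinates from $J$ and of points in the other coordinates. Its volume
$V_F$ is the mixed difference of $F$ over these intervals. A function is
\emph{$k$-increasing} if all $J$-boxes with $|J|=k$ have nonnegative
volume.

A \emph{quasi-copula} is a function $F$ on $[0,1]^d$ that vanishes when
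a coordinate is $0$, has uniform one-dimensional margins, and is
nondecreasing and $1$-Lipschitz in each variable. Each $\cQ_k$ is convex
and compact in the uniform norm, and $\cQ_d$ consists of the distribution
functions with uniform margins.

We use the following facts from the proof of \cite[Lemma~5.1]{OVZ}. Let
$F$ be $k$-increasing and vanish on the lower faces of its domain. Then
$F$ is $r$-increasing for all $r\leq k$. Consequently, when $|J|<k$, the
volume of a $J$-box is nondecreasing in each fixed coordinate. In
particular, if $k\geq2$, an increment of $F$ in one variable is at most
the corresponding increment of the margin. Also
$\cQ_d\subseteq\cdots\subseteq\cQ_1$.

\subsection{Step functions}

It is convenient to construct examples without normalizing the margins.
Choose a nonempty finite set of \emph{breakpoints} on each axis of
$\R^d$, and let $\nu_\ell(u_\ell)$ count the breakpoints on the $\ell$-th
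axis that are at most $u_\ell$. A \emph{$k$-distribution} with these
breakpoints is a $k$-increasing function $G\colon\R^d\to\R$ that depends
only on $\nu=(\nu_1,\ldots,\nu_d)$ and vanishes when some $\nu_\ell$ is
zero. Its \emph{mass} is $G(\infty,\ldots,\infty)$, and its
\emph{margins} are obtained by setting all variables but one equal to
$\infty$. Positive linear combinations of $k$-distributions are again
$k$-distributions.

\begin{lemma}[Normalization]\label{lem:normalize}
Let $k\geq2$, and let $G$ be a $k$-distribution with mass $M>0$ and
margins $M\phi_1,\ldots,M\phi_d$. Put
$\phi(u)=(\phi_1(u_1),\ldots,\phi_d(u_d))$. Then $G=M\,F\circ\phi$ for
some $F\in\cQ_k$.
\end{lemma}

\begin{proof}
The increments of $G$ are nonnegative and bounded by those of its
margins. Hence the formula defines $F$ unambiguously on the finite grid
$\phi(\R^d)$, where it is a $k$-increasing discrete quasi-copula. Extend
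$F$ multilinearly on each cell. The volume of a $J$-box inside a cell is
a nonnegative combination of volumes of $J$-faces of that cell. The
extension is therefore $k$-increasing, and it is a quasi-copula.
\end{proof}

\subsection{Discrepancy and entropy}

We rely on three published results. The first is
\cite[Theorem~1]{Nikolov}, after a reflection.

\begin{theorem}[Nikolov]\label{thm:nikolov}
For $n\geq2$, any $n$ points $x_1,\ldots,x_n\in\R^d$ admit signs
$\chi_i\in\{-1,1\}$ such that
$\bigl|\sum_{i:\,x_i\geq u}\chi_i\bigr|\lesssim(\log n)^{d-1/2}$ for all
$u\in\R^d$.
\end{theorem}

Repeated points are allowed, since they can be cancelled in pairs.

\begin{theorem}[Blei, Gao and Li \cite{BGL}]\label{thm:bgl}
For $0<\eta<1/2$, the distribution functions of probability measures on
$[0,1]^d$ can be covered by $\exp(C\eta^{-1}\log^{d-1/2}(1/\eta))$ balls
of radius $\eta$ in $L^2([0,1]^d)$.
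\end{theorem}

A class of functions \emph{$\eta$-shatters} a finite set $S$ if there are
levels $(h_p)_{p\in S}$ with the following property: for every
$S'\subseteq S$, some $f$ in the class satisfies $f(p)\leq h_p$ on $S'$
and $f(p)\geq h_p+\eta$ on $S\setminus S'$.

\begin{theorem}[Mendelson and Vershynin \cite{MV}]\label{thm:mv}
There are absolute constants $K,c_0>0$ with the following property. Let
$0<\eta<1$, and let a class of functions on a probability space be
bounded by $1$ and $\eta$-separated in $L^2$. If it has more than
$(2/\eta)^{Kn}$ members, then it $c_0\eta$-shatters a set of more than $n$
points.
\end{theorem}

\section{Sparse certificates of infeasibility}\label{sec:upper}

We first bound $\eps_{d,k}$ in terms of a discrepancy and then estimate
that discrepancy. Let $\Delta_k(n)$ be the least number such that every
list $(x_i)$ of at most $n$ points of $[0,1]^d$ admits signs $\chi_i$ with
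\[
 \Bigl|\sum_i\chi_i\Bigr|\leq\Delta_k(n),
 \qquad
 \Bigl|\sum_i\chi_iF(x_i)\Bigr|\leq\Delta_k(n)
 \quad\text{for all }F\in\cQ_k.
\]

\begin{lemma}[Halving a certificate]\label{lem:halving}
We have $\eps_{d,k}(m)\leq8\sum_{s:\,2^s>m}2^{-s}\Delta_k(2^s)$.
\end{lemma}

\begin{proof}
Let $D$ be $m$-compatible with $\cQ_k$, and suppose that
$\delta:=\delta_k(D)>0$. Write the two inequalities at each point as
constraints $\sigma(F(x)-q)\leq0$ with $\sigma=\pm1$. By the minimax
theorem, some convex combination of their left-hand sides is at least
$\delta$ on all of $\cQ_k$. Approximate its weights by dyadic rationals.
This gives a list of $n>m$ constraints, with repetitions and with $n$ a
power of two, such that
\[
 \Lambda(F):=\frac1n\sum_{i=1}^n\sigma_i\bigl(F(x_i)-q_i\bigr)
 \geq\frac\delta2,\qquad F\in\cQ_k.
\]
Choose signs $\chi_i$ separately for the constraints with $\sigma_i=1$
and for those with $\sigma_i=-1$. After changing at most $\Delta_k(n)$
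signs, we have $\sum_i\chi_i=0$ and
$|\sum_i\chi_i\sigma_iF(x_i)|\leq4\Delta_k(n)$. The averages over the two
halves of the list are
\[
 \Lambda(F)\pm\frac1n\sum_i\chi_i\sigma_iF(x_i)
 \mp\frac1n\sum_i\chi_i\sigma_iq_i.
\]
Keep a half for which the last term, with its sign, is nonnegative. Its
average is at least $\Lambda(F)-4\Delta_k(n)/n$ for every $F\in\cQ_k$.

Repeat this until at most $m$ constraints remain. Some $F\in\cQ_k$
satisfies all of them, so the total loss is at least $\delta/2$.
\end{proof}

A dyadic box has \emph{shape} $j\in\N_0^d$ if its sides have lengths
$2^{-j_1},\ldots,2^{-j_d}$. The next estimate is responsible for the
exponent in \eqref{eq:main}. Its decay away from one particular shape
prevents a logarithmic loss.

\begin{proposition}[Volumes of dyadic boxes]\label{prop:volumes}
Let $2\leq k<d$ and $F\in\cQ_k$. For any set $\cR$ of at most $n$ dyadic
boxes of shape $j$,
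\[
 \sum_{R\in\cR}|V_F(R)|\lesssim n^{\frac{d-k}{d-1}}\,2^{-\frac{\omega(j)}{d-2}},
 \qquad
 \omega(j):=\max_{\ell\in[d]}\Bigl|j_\ell-\frac{\log n}{d-1}\Bigr|.
\]
\end{proposition}

\begin{proof}
Let $|K|=k-1$ and $i\notin K$. Let $\pi_K(R_K)$ be the volume of the
$K$-box $R_K=\prod_{\ell\in K}R_\ell$ with all other coordinates equal to
$1$. This is a probability distribution on the dyadic $K$-boxes of the
given shape, and it has uniform margins.

The number $V_F(R)$ is a signed sum of $2^{d-k}$ nonnegative volumes of
$(K\cup\{i\})$-boxes. Summing one of these over all intervals $R_i$ gives
the volume of a $K$-box, which is at most $\pi_K(R_K)$. Thus, with the
other sides fixed,
\begin{equation}\label{eq:line}
 \sum_{R_i}|V_F(R)|\leq2^{d-k}\pi_K(R_K).
\end{equation}

Let $S>0$ be the sum to be estimated. Let $X=(X_1,\ldots,X_d)$ be a random
box of $\cR$, equal to $R$ with probability $|V_F(R)|/S$. Write $H$ for
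Shannon entropy. Fix $\ell\neq i$, and put
$H':=H(X_{[d]\setminus\{i\}})\leq\log n$ and $s:=\log S-(d-k)$. Taking
expected logarithms in \eqref{eq:line} gives
\begin{equation}\label{eq:entropy}
 s\leq H'-H(X_K)-\operatorname{KL}(X_K\,\|\,\pi_K),
\end{equation}
where $\operatorname{KL}\geq0$ is relative entropy.

First average \eqref{eq:entropy} over the sets $K$ that contain $\ell$
and not $i$. For these, the relative entropy is at least
$j_\ell-H(X_\ell)$ by data processing. By Han's inequality
\cite[Section~17.6]{CoverThomas}, the average of $H(X_K\mid X_\ell)$ is at
least $\frac{k-2}{d-2}(H'-H(X_\ell))$. Since $H(X_\ell)\leq j_\ell$,
\[
 s\leq H'-\frac{k-2}{d-2}(H'-j_\ell)-j_\ell
 \leq\frac{d-k}{d-2}(\log n-j_\ell).
\]
Next average over the sets $K\subseteq[d]\setminus\{i,\ell\}$. Now Han's
inequality bounds the average of $H(X_K)$ from below by
$\frac{k-1}{d-2}(H'-j_\ell)$, and hence
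\[
 s\leq\frac{d-k-1}{d-2}\log n+\frac{k-1}{d-2}j_\ell.
\]
Both bounds equal $\frac{d-k}{d-1}\log n$ at $j_\ell=\frac{\log n}{d-1}$.
As functions of $j_\ell$, they have slopes of opposite signs and of
absolute value at least $1/(d-2)$. Since $\ell$ was arbitrary, the claim
follows.
\end{proof}

\begin{proposition}\label{prop:discrepancy}
For $n\geq2$ we have $\Delta_d(n)\lesssim(\log n)^{d-1/2}$. If
$2\leq k<d$, then $\Delta_k(n)\lesssim n^{(d-k)/(d-1)}$.
\end{proposition}

\begin{proof}
If $F$ is a copula, then $F(x)=\int\one_{\{u\leq x\}}\,dF(u)$. The first
claim therefore follows from Theorem~\ref{thm:nikolov}.

Let $k<d$. Fix a binary expansion $0.\xi_1\xi_2\ldots$ of each
$\xi\in[0,1]$, and let $\xi^{(s)}$ be its truncation after $s$ digits.
Telescoping in every coordinate gives
\begin{equation}\label{eq:expansion}
 F(x)=\sum_{j\in\N^d}V_F\Bigl(\prod_{\ell=1}^d
 \bigl[x_\ell^{(j_\ell-1)},x_\ell^{(j_\ell)}\bigr]\Bigr).
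\end{equation}
The $j$-th term is $O(2^{-\max_\ell j_\ell})$, so the series converges
absolutely. The $j$-th box is either degenerate, with volume zero, or a
dyadic box of shape $j$. In the latter case we say that $x$ \emph{uses}
it.

Take $n\geq4$ points $x_i$ and a vector $\chi^0\in[-1,1]^n$. Put
$r_j=C\,2^{\omega(j)/(2d-4)}$, with $C$ so large that
$\sum_j1/r_j\leq1/4$. Call a box of shape $j$ \emph{heavy} if more than
$r_j$ of the points use it. There are at most $n/4$ heavy boxes in total.

Consider the polytope of all $\chi\in[-1,1]^n$ for which $\chi-\chi^0$ has
sum zero over all points, and also over the users of each heavy box. A
vertex $\chi$ has at most $n/4+1\leq n/2$ coordinates in $(-1,1)$. At most
$n$ boxes of each shape are used. Hence \eqref{eq:expansion} and
Proposition~\ref{prop:volumes} give, for all $F\in\cQ_k$,
\[
 \Bigl|\sum_i(\chi_i-\chi_i^0)F(x_i)\Bigr|
 \lesssim\sum_jr_j\,n^{\frac{d-k}{d-1}}\,2^{-\frac{\omega(j)}{d-2}}
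 \lesssim n^{\frac{d-k}{d-1}}.
\]
Start from $\chi^0=0$ and repeat this step on the coordinates that remain
in $(-1,1)$. When fewer than four are left, round them arbitrarily. The
errors are dominated by a geometric series because $k<d$.
\end{proof}

Lemma~\ref{lem:halving} and Proposition~\ref{prop:discrepancy} prove the
upper bounds in Theorem~\ref{thm:main}.

\section{Linear equations as interpolation data}\label{sec:encoding}

This section reduces the lower bounds to a problem of geometric
placement. We fix $2\leq k\leq d$ and write points of $\R^d$ as
$(x,y,z)$, with $x,y\in\R$ and $z\in\R^{d-2}$. We also put $w=(y,z)$.

\subsection{The averaging tree}

Put $A=4^{d-1}$ and $r=A/2$. Consider the complete $A$-ary tree of height
$T\geq1$. Its $N=A^T$ leaves have level $0$ and its root has level $T$. A
leaf $q$ carries one variable $v_{q,1}$. An inner node $q$ carries $r$
variables $v_{q,1},\ldots,v_{q,r}$ and the $r$ equations
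\begin{equation}\label{eq:tree}
 v_{q,1}-v_{q,\rho}=0\quad(2\leq\rho\leq r),
 \qquad
 \sum_{q'\text{ child of }q}v_{q',1}-\sum_{\rho=1}^rv_{q,\rho}=0.
\end{equation}
Variables and equations inherit the level of their node. Each equation
has the form $\sum_{\ell=1}^s\sigma_\ell v_\ell=0$, with distinct
variables, signs $\sigma_\ell=\pm1$, and $s\leq s_0:=A+r$. We list the
terms in the same order at every node.

In a solution, a variable of level $t$ equals $2^t$ times the mean of the
leaves below it. The factor $2^t$ keeps errors from accumulating along
the levels. The \emph{target} of each leaf variable is $1$, and the
target of the first root variable is $0$.

\begin{lemma}\label{lem:tree}
If the equations \eqref{eq:tree} and all targets are met with error at
most $\gamma$, then $\gamma\geq1/2$. On the other hand, the root target
and any $N/2$ leaf targets are met by an exact solution in which all
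variables of level $t$ lie in $[-2^t,2^t]$.
\end{lemma}

\begin{proof}
Let $\mu_t$ be the mean of $v_{q,1}$ over the nodes of level $t$. The
approximate equations give $\mu_t\geq2\mu_{t-1}-\gamma$. Therefore
$0\geq\mu_T-\gamma\geq2^T(\mu_0-\gamma)\geq2^T(1-2\gamma)$. For the second
claim, give the chosen leaves the value $1$ and the other leaves the
value $-1$.
\end{proof}

\subsection{Layouts}

A \emph{layout} assigns a slab to each variable and a wire to each
equation. The \emph{slab} of a variable $v$ is a box
\[
 [x_v^-,x_v^+]\times[w_v^-,w_v^+],
\]
together with a number $x_v\in(x_v^-,x_v^+)$. Some sides of
$[w_v^-,w_v^+]$ may be points. The \emph{wire} of an equation $e$ with $s$
terms is a rectangle
\[
 [x_e^-,x_e^+]\times[y_{e,0},y_{e,s}]\times\{z_e\},
\]
together with numbers $y_{e,0}<y_{e,1}<\cdots<y_{e,s}$. Whenever $v$
occurs in $e$, we require
\begin{equation}\label{eq:cross}
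 [x_v^-,x_v^+]\subseteq[x_e^-,x_e^+],
 \qquad
 [y_{e,0},y_{e,s}]\times\{z_e\}\subseteq[w_v^-,w_v^+].
\end{equation}

A layout has three kinds of \emph{marked points}, which we regard as
labelled.
\begin{enumerate}
\item The \emph{corners} are the four points $(x_v^\pm,w_v^\pm)$ of each
slab and the four vertices of each wire.
\item The $\ell$-th term $\sigma v$ of an equation $e$ has two
\emph{crossing points}, namely
\begin{align*}
 &(x_v^-,y_{e,\ell},z_e)\ \text{ and }\ (x_v,y_{e,\ell-1},z_e)
 &&\text{if }\sigma=1,\\
 &(x_v^-,y_{e,\ell-1},z_e)\ \text{ and }\ (x_v,y_{e,\ell},z_e)
 &&\text{if }\sigma=-1.
\end{align*}
\item Each variable $v$ that has a target has the \emph{reading}
$(x_v,w_v^-)$.
\end{enumerate}

\begin{example}
Let $d=2$, and let $e$ be the equation $v_1-v_2=0$. Its wire is a
horizontal strip that crosses two vertical slabs. Suppose that a
bivariate distribution function has no mass in these three strips. Its
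increment $f_i$ from $x_{v_i}^-$ to $x_{v_i}$ is then constant along the
$i$-th slab. Likewise, its increment $g_\ell$ from $y_{e,\ell-1}$ to
$y_{e,\ell}$ is constant along the wire. The values at the crossing
points determine $f_1-g_1$ and $f_2+g_2$, and those at the corners
determine $g_1+g_2$. Together they determine $f_1-f_2$.
\end{example}

To vary the solution of \eqref{eq:tree}, we must change the values on
certain sets of marked points, which we call \emph{pads}:
\begin{itemize}
\item $P_v$ consists of the crossing points of $v$ with first coordinate
$x_v$, and of the reading of $v$ if there is one;
\item $P_{e,\ell}$, for $1\leq\ell<s$, consists of the two crossing points
of $e$ with second coordinate $y_{e,\ell}$;
\item $O_{e,\ell}$, for $1\leq\ell\leq s$, consists of the two crossing
points of the $\ell$-th term of $e$.
\end{itemize}
A pad has the level of the variable $v$ or the equation $e$ that indexes
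it.

A function $G$ is \emph{flat} on a wire if the wire has zero $G$-volume.
It is flat on the slab of $v$ if $G(x_v^+,w)-G(x_v^-,w)$ takes the same
value at $w=w_v^-$ and at $w=w_v^+$. A \emph{supply} for a set $\cG$ of
pads is a family of $k$-distributions $G_\alpha$, $\alpha\in[-1,1]^{\cG}$,
with common margins, such that
\begin{enumerate}
\item[(S1)] $G_\alpha-G_0=\sum_{P\in\cG}\alpha_P\one_P$ at all marked
points of the layout;
\item[(S2)] $G_0$ is flat on all slabs and wires of the layout.
\end{enumerate}
The \emph{cost} of the supply is the common mass of its members.

We shall verify (S2) from the breakpoints alone. A $k$-distribution is
flat on a wire if one of the two sides of the wire contains no
breakpoint. It is flat on a slab if $[x_v^-,x_v^+]$ contains no
breakpoint, or if no nondegenerate side of $[w_v^-,w_v^+]$ contains one.

\begin{proposition}[From layouts to data]\label{prop:reduction}
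Suppose that the pads of a layout are partitioned into groups $\cG$, each
consisting of pads of one level $t(\cG)$ and having a supply of cost
$M_{\cG}$. Then there are exact data $D$ that are $(N/2)$-compatible with
$\cQ_k$ and satisfy
\[
 \delta_2(D)\gtrsim\Bigl(\sum_{\cG}2^{t(\cG)}M_{\cG}\Bigr)^{-1}.
\]
\end{proposition}

\begin{proof}
Multiply the supply of each group $\cG$ by $s_02^{t(\cG)}$ and add the
results. We obtain $k$-distributions with common mass
$M=s_0\sum_{\cG}2^{t(\cG)}M_{\cG}$ and common margins $M\phi_\ell$. The
member $G_0$ with all parameters zero is flat on every slab and wire. At
the marked points, the members differ from $G_0$ by arbitrary
combinations of pad indicators, with coefficients bounded by $s_02^t$ at
level $t$.

For a marked point $p$, let $\tau(p)$ be the target if $p$ is a reading,
and $0$ otherwise. The data $D$ prescribe the value $(G_0(p)+\tau(p))/M$
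at the point $\phi(p)$.

\emph{Compatibility.} Choose $N/2$ leaves and take the exact solution
from Lemma~\ref{lem:tree}. Give the pad $P_v$ the value of $v$ as its
coefficient. For an equation $e$, put $h_\ell=\sum_{i\leq\ell}\sigma_iv_i$,
so that $h_0=h_s=0$. Give $P_{e,\ell}$ the coefficient $h_\ell$. Give
$O_{e,\ell}$ the coefficient $-h_\ell$ if $\sigma_\ell=1$, and
$-h_{\ell-1}$ if $\sigma_\ell=-1$. All these coefficients are admissible.

At the two crossing points of the $\ell$-th term, the resulting changes
are
\begin{align*}
 &h_\ell-h_\ell\quad\text{and}\quad v_\ell+h_{\ell-1}-h_\ell
 &&\text{if }\sigma_\ell=1,\\
 &h_{\ell-1}-h_{\ell-1}\quad\text{and}\quad v_\ell+h_\ell-h_{\ell-1}
 &&\text{if }\sigma_\ell=-1.
\end{align*}
All of them vanish. The corners lie in no pad, and the change at a
reading is the value of its variable. By Lemma~\ref{lem:normalize}, some
$F\in\cQ_k$ therefore takes all prescribed values except those at the
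readings of the other $N/2$ leaves.

Since $N/2\geq2$, this also shows that the prescribed values lie in
$[0,1]$ and agree at marked points with the same image under $\phi$. Thus
$D$ is well defined and $(N/2)$-compatible with $\cQ_k$.

\emph{Distance from $\cQ_2$.} Let $F\in\cQ_2$ fit $D$ with error
$\eta/M$. The function $G=M\,F\circ\phi$ is $2$-increasing, and
$U=G-G_0$ satisfies $|U(p)-\tau(p)|\leq\eta$ at every marked point.

For a variable $v$, the two functions
\[
 G(x_v,w)-G(x_v^-,w)\qquad\text{and}\qquad G(x_v^+,w)-G(x_v,w)
\]
are nondecreasing in $w$. By the corner values and the flatness of $G_0$,
their sum increases by at most $4\eta$ from $w_v^-$ to $w_v^+$. Hence each
of them varies by at most $4\eta$ on $[w_v^-,w_v^+]$. The corresponding
functions for $G_0$ are constant there. It follows that
\begin{equation}\label{eq:slab}
 \bigl|U(x_v,w)-U(x_v^-,w)-\hat v\bigr|\leq4\eta,
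 \qquad w\in[w_v^-,w_v^+],
\end{equation}
where $\hat v:=U(x_v,w_v^-)-U(x_v^-,w_v^-)$. The same argument on the
wire of $e$ gives
\begin{equation}\label{eq:wire}
 \bigl|U(x,y_{e,\ell},z_e)-U(x,y_{e,\ell-1},z_e)-\hat g_\ell\bigr|\leq4\eta,
 \qquad x\in[x_e^-,x_e^+],
\end{equation}
where $\hat g_\ell$ is this increment of $U$ at $x=x_e^-$. The corner
values show that $|\sum_\ell\hat g_\ell|\leq2\eta$.

The values of $U$ at the two crossing points of the $\ell$-th term differ
by at most $2\eta$. By \eqref{eq:cross}--\eqref{eq:wire}, this gives
$|\sigma_\ell\hat v_\ell-\hat g_\ell|\leq10\eta$. The numbers $\hat v$
therefore satisfy \eqref{eq:tree} with error at most $(10s_0+2)\eta$, and
they meet all targets with error at most $2\eta$. Lemma~\ref{lem:tree}
yields $\eta\geq1/(20s_0+4)$.
\end{proof}

\section{The lower bound for
\texorpdfstring{$k$-increasing}{k-increasing} quasi-copulas}
\label{sec:lower-k}

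Supplying every pad separately would cost a total of order $N$. We reduce
this to order $N^{(k-1)/(d-1)}$ by placing the tree along a hyperplane.

\begin{lemma}[Boxes along a hyperplane]\label{lem:hyperplane}
Let $2\leq k\leq d$. On the $\ell$-th axis, let
$I_{\ell,1},\ldots,I_{\ell,R}$ be intervals of the form $[a,b)$ with
disjoint closures, listed in increasing order. Let
$\mathcal N\subseteq[R]^d$ be a nonempty set on which $n_1+\cdots+n_d$ is
constant, and put $B_n=\prod_\ell I_{\ell,n_\ell}$. Then there are
$k$-distributions $G_\alpha$, $\alpha\in[-1,1]^{\mathcal N}$, with common
margins and mass $O(R^{k-1})$, such that
\[
 G_\alpha-G_0=\sum_{n\in\mathcal N}\alpha_n\one_{B_n}.
\]
Their breakpoints are the endpoints of the intervals.
\end{lemma}

\begin{proof}
We work with the indices $\nu\in\{0,\ldots,2R\}^d$ and write
$|\nu|=\sum_\ell\nu_\ell$. The box $B_n$ corresponds to
$\nu_\ell=2n_\ell-1$, and all these indices have the same sum $s_*$.

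Let $\nabla f(s)=f(s+1)-f(s)$. Let $\Phi\colon\Z\to\R$ vanish for very
negative arguments and satisfy $\nabla^k\Phi=\one_{[s_*-k,s_*]}$. For
$0\leq i\leq k$, induction on $i$ gives
\begin{equation}\label{eq:differences}
 \nabla^{k-i}\Phi(s+i)\geq\nabla^k\Phi(s)\geq0.
\end{equation}
Put $G_0(\nu)=\Phi(|\nu|)$ if all $\nu_\ell\geq1$, and $G_0(\nu)=0$
otherwise. Its mass is $\Phi(2Rd)\lesssim R^{k-1}$. Define $G_\alpha$ by
the formula in the statement. The added terms vanish if some $\nu_\ell$
equals $0$ or $2R$, so the margins do not depend on $\alpha$.

It remains to check unit $J$-boxes with $|J|=k$. Let $\nu$ be the lowest
vertex of such a box. If one of its fixed coordinates is $0$, its volume
vanishes. Otherwise, let $i$ be the number of zero coordinates of $\nu$.
The $G_0$-volume is then $\nabla^{k-i}\Phi(|\nu|+i)$. By
\eqref{eq:differences} it is nonnegative, and it is at least $1$ if some
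vertex has sum $s_*$. At most one vertex has all coordinates odd. So the
added terms change the volume by at most $1$, and only in the latter
case. Hence $G_\alpha$ is $k$-increasing.
\end{proof}

\begin{proposition}\label{prop:lower-k}
Let $2\leq k\leq d$, $T\geq1$ and $N=A^T$. There are exact data $D$ that
are $(N/2)$-compatible with $\cQ_k$ and satisfy
$\delta_2(D)\gtrsim N^{-(k-1)/(d-1)}$.
\end{proposition}

\begin{proof}
\emph{The layout.} Identify the nodes of level $t$ with the points
$q\in4^t\Z^{d-1}\cap[0,4^T)^{d-1}$. The children of $q$ are the points of
$q+4^{t-1}\{0,1,2,3\}^{d-1}$. Put $\xi(q)=-(q_1+\cdots+q_{d-1})$.

The \emph{type} of a variable or an equation at $q$ records the level
$t$, the residue of $4^{-t}q$ modulo $8d$, and which of the variables or
equations at $q$ it is. There are $O(1)$ types on each level. The
variables of an equation have pairwise different types, and these are
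determined by the type of the equation.

Choose disjoint closed intervals $U_\theta\subseteq(0,\frac12)$ of
positive length, one for each type $\theta$. For a variable $v$ of type
$\theta$ at a node $q$ of level $t$, put
\[
 [x_v^-,x_v^+]=\xi(q)+U_\theta,
 \qquad
 w_v^\pm=q\pm4^{t+1}(1,\ldots,1),
\]
and let $x_v$ be the midpoint of the first interval. For an equation $e$
of type $\theta$ at $q$, put
\[
 x_e^\pm=\xi(q)\pm d\,4^t,
 \qquad
 [y_{e,0},y_{e,s}]=q_1+U_\theta,
 \qquad
 z_e=(q_2,\ldots,q_{d-1}),
\]
with the $y_{e,\ell}$ equally spaced. A child differs from $q$ by at most
$3\cdot4^{t-1}$ in each coordinate, so \eqref{eq:cross} holds.

\emph{Boxes around the pads.} For integers $a\leq b$, write
$[a,b]^*=[a-\frac14,b+\frac34)$, and apply this operation to boxes side by
side. For a sufficiently small $\zeta>0$, associate boxes with pads as
follows, where $v$ in the last line is the $\ell$-th variable of $e$:
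\begin{align*}
 P_v&:\quad[x_v-\zeta,x_v+\zeta)\times[w_v^-,w_v^+]^*,\\
 P_{e,\ell}&:\quad[x_e^-,x_e^+]^*\times
   [y_{e,\ell}-\zeta,y_{e,\ell}+\zeta)\times\{z_e\}^*,\\
 O_{e,\ell}&:\quad[x_v^--\zeta,x_v^++\zeta)\times
   [y_{e,0}-\zeta,y_{e,s}+\zeta)\times\{z_e\}^*.
\end{align*}

We claim that the marked points in each box are exactly those of its pad.
A marked point in the first box belongs to $P_{v'}$ for some $v'$ of the
same type as $v$. The boxes $[w^-,w^+]^*$ of distinct variables of one
type are disjoint, so $v'=v$.

A marked point in the second or third box is a crossing point. Its
coordinates $y$ and $z$ determine the type and the node of its equation,
which is therefore $e$. In the third box, the fractional part of $x$ also
determines the type of the variable, and hence the term. This proves the
claim.

\emph{Supplies.} Group together the pads of the same kind that have the
same type of $v$, or the same type of $e$ and the same $\ell$. There are
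$O(1)$ groups on each level. The boxes of a group of level $t$ are
translates of one box by vectors
\[
 8d\,4^t\bigl(-(n_1+\cdots+n_{d-1}),n_1,\ldots,n_{d-1}\bigr),
 \qquad n_i\in\Z,\quad|n_i|\leq4^{T-t},
\]
and their sides are shorter than $8d\,4^t$. Lemma~\ref{lem:hyperplane}
therefore applies with $R\lesssim4^{T-t}$, using consecutive translates
on each axis. It gives (S1) at cost $O(4^{(T-t)(k-1)})$.

To check (S2), reduce the breakpoints modulo $1$. The interval
$[x_v^-,x_v^+]$ contains breakpoints only of the group of $P_v$, and that
group has none in the sides of $[w_v^-,w_v^+]$. The interval
$[y_{e,0},y_{e,s}]$ contains breakpoints only of the groups of the pads
$P_{e,\ell}$, and those groups have none in $[x_e^-,x_e^+]$. Thus (S2)
holds.

Finally, since $k\geq2$,
\[
 \sum_{t=0}^T2^t\,4^{(T-t)(k-1)}\lesssim4^{T(k-1)}=N^{(k-1)/(d-1)}.
\]
Proposition~\ref{prop:reduction} completes the proof.
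\end{proof}

\section{The lower bound for copulas}\label{sec:lower-d}

For $k=d$, Proposition~\ref{prop:lower-k} gives only the order $1/N$. To
gain the logarithmic factor, we first find $n$ points at which a
distribution function of mass $O(n/\log^{d-1/2}n)$ can be varied freely
by unit amounts. We then arrange almost all pads in copies of this
configuration.

\subsection{Free values with fixed margins}

\begin{proposition}\label{prop:free}
For every sufficiently large $n$, there are a set $\Omega\subseteq[n]^d$,
on which each coordinate map is a bijection onto $[n]$, and nonnegative
arrays $\gamma_\alpha$ on $\{0,\ldots,n\}^d$, $\alpha\in[-1,1]^\Omega$,
with the following properties:
\begin{enumerate}
\item for $p\in\Omega$, the sum of $(\gamma_\alpha-\gamma_0)(u)$ over all
$u$ with $u_1<p_1,\ldots,u_d<p_d$ equals $\alpha_p$;
\item the sums of $\gamma_\alpha$ along lines parallel to the first or
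the second axis do not depend on $\alpha$;
\item the total mass of $\gamma_\alpha$ is $O(n/\log^{d-1/2}n)$.
\end{enumerate}
\end{proposition}

The exponent $d-\frac12$ reflects the phenomenon established in
\cite{BNU,Lei,Wengiel}. We need in addition nonnegativity and the exact
condition~(2), so we give a direct proof. It uses random Riesz products,
familiar in discrepancy theory from Hal\'asz \cite{Halasz}, and the second
moment method of multiplicative chaos \cite{Kahane}.

\begin{proof}
Let $\cD$ be the convex set of functions $\rho\geq0$ on $[0,1]^d$ such
that $\int\rho\,dx\leq2$ and $\int\rho\,dy\leq2$ for all values of the
remaining variables. Put $F_\rho(p)=\int_{[0,p]}\rho$. We show that the
functions $F_\rho$, $\rho\in\cD$, shatter a large set.

\emph{Step 1: random densities.} Let $L$ be a large integer. Consider the
shapes $j\in\N_0^d$ with $\sum_\ell j_\ell=L$ and $j_1,j_2\geq L/3$. Their
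number $V$ satisfies $L^{d-1}\lesssim V\leq(L+1)^{d-1}$. Let $\cR$ be the
set of all $2^LV$ dyadic boxes of these shapes. For
$R=\prod_\ell[a_\ell,a_\ell+2^{-j_\ell})\in\cR$, put
\[
 \psi_R(u)=\one_R(u)\prod_{\ell=1}^d
 \sin\bigl(2\pi\,2^{j_\ell}(u_\ell-a_\ell)\bigr).
\]
Define $\beta\in(0,1)$ by $\beta^2V=V^{1/(d-1)}/20$, so that
$\beta^2V\asymp L$. For independent uniform signs $g=(g_R)_{R\in\cR}$, put
\[
 X_g=\sum_Rg_R\psi_R,
 \qquad
 \rho_g=\prod_R(1+\beta g_R\psi_R),
 \qquad
 a(g)=\Bigl(\int\psi_R\rho_g\Bigr)_{R\in\cR}.
\]
Then $\rho_g\geq0$, $\E\rho_g=1$, $|X_g|\leq V$, and
$\int X_{g'}\rho_g=\langle g',a(g)\rangle$. Moreover,
\begin{equation}\label{eq:first}
 \E\langle g,a(g)\rangle=\beta\sum_R\int\psi_R^2=2^{-d}\beta V.
\end{equation}

Let $\kappa(u,u')\leq V$ count the boxes of $\cR$ that contain both $u$
and $u'$. The function
\[
 \Psi(u,u'):=\E\rho_g(u)\rho_g(u')
 =\prod_R\bigl(1+\beta^2\psi_R(u)\psi_R(u')\bigr)
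\]
satisfies $|\Psi-1|\leq e^{\beta^2\kappa}-1\leq\beta^2\kappa e^{\beta^2\kappa}$.

Let $u,u'$ be independent uniform points of a box $R\in\cR$ of shape $j$.
Their $\ell$-th coordinates share exactly $j_\ell+\Gamma_\ell$ leading
binary digits, where the $\Gamma_\ell$ are independent and
$\Pr(\Gamma_\ell=i)=2^{-i-1}$. Put $\Gamma=1+\sum_\ell\Gamma_\ell$. A box
of shape $j'$ contains both points only if
$j'_\ell\leq j_\ell+\Gamma_\ell$ for all $\ell$. As
$\sum_\ell j'_\ell=L$, this gives $\kappa\leq\Gamma^{d-1}$. Together with
$\kappa\leq V$, it also gives
$\beta^2\kappa\leq\beta^2V^{(d-2)/(d-1)}\Gamma=\Gamma/20$. Therefore
\[
 \iint\kappa^2e^{\beta^2\kappa}
 =\sum_R\iint_{R\times R}\kappa e^{\beta^2\kappa}
 \leq2^{-L}V\,\E\bigl[\Gamma^{d-1}e^{\Gamma/20}\bigr]\lesssim2^{-L}V.
\]
Since each $\psi_R$ has mean zero, we conclude that
\begin{equation}\label{eq:second}
 \E|a(g)|^2=\iint\Bigl(\sum_R\psi_R(u)\psi_R(u')\Bigr)(\Psi-1)
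 \lesssim\beta^22^{-L}V.
\end{equation}

\emph{Step 2: margins and test functions.} Fix $(y,z)$. We have $\Psi=1$
at a pair $(x,y,z)$, $(x',y,z)$ unless $x$ and $x'$ lie in a common dyadic
interval of length at most $2^{-L/3}$. Hence
\[
 \E\Bigl(\int\rho_g\,dx-1\Bigr)^2
 \leq2^{-L/3}e^{(L+1)/20}\lesssim2^{-L/4}.
\]
The same holds for $\int\rho_g\,dy$. Let $\tilde\rho_g\in\cD$ be obtained
by setting $\rho_g$ equal to zero wherever one of these two integrals
exceeds $2$. Since $b\leq2(b-1)^2$ for $b\geq2$, we get
$\E\|\rho_g-\tilde\rho_g\|_1\lesssim2^{-L/4}$.

Put $\varphi_g=(-1)^d\partial_1\cdots\partial_dX_g$. Each one-dimensional
factor of $\psi_R$ is Lipschitz and vanishes at $1$. Thus
$X_g(u)=\int_{[u,1]}\varphi_g$, and
\begin{equation}\label{eq:parts}
 \int X_g\rho=\int\varphi_gF_\rho.
\end{equation}
At almost every point, $\varphi_g$ is a sum of $V$ terms of size $O(2^L)$
with independent signs. Hence $\E\|\varphi_g\|_4^4\lesssim(2^L\sqrt V)^4$.

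By \eqref{eq:second} and $|g|^2=2^LV$, the second moment of
$\langle g,a(g)\rangle$ is $O(\beta^2V^2)$. By \eqref{eq:first} and the
Paley--Zygmund and Markov inequalities, there is a set of sign vectors of
probability at least $c$ on which
\begin{gather*}
 \langle g,a(g)\rangle\geq2^{-d-1}\beta V,
 \qquad
 |a(g)|^2\lesssim\beta^22^{-L}V,\\
 \|\rho_g-\tilde\rho_g\|_1\lesssim2^{-L/4},
 \qquad
 \|\varphi_g\|_4\lesssim2^L\sqrt V.
\end{gather*}
Call these sign vectors \emph{good}.

\emph{Step 3: a separated family.} For a good $g$ and a uniform $g'$,
Hoeffding's inequality gives
\[
 \Pr\bigl(\langle g',a(g)\rangle>2^{-d-2}\beta V\bigr)\leq\exp(-c\,2^LV).
\]
With a smaller $c$, we can therefore choose successively at least
$\exp(c\,2^LV)$ good vectors such that
$\langle g',a(g)\rangle\leq2^{-d-2}\beta V$ whenever $g'$ is chosen after
$g$. For every such pair,
\[
 \int X_{g'}(\tilde\rho_{g'}-\tilde\rho_g)
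 \geq2^{-d-2}\beta V-O(V2^{-L/4})\gtrsim\beta V,
\]
because $\beta\asymp L^{1-d/2}$. By \eqref{eq:parts} and H\"older's
inequality, the functions $F_{\tilde\rho_g}$ are $\eta$-separated in
$L^{4/3}$, where
\[
 \eta\asymp2^{-L}\beta\sqrt V\asymp\frac{L^{d-1/2}}{2^LV}.
\]

\emph{Step 4: shattering.} For $\rho\in\cD$, the function $F_\rho/2$
agrees almost everywhere with a probability distribution function, as the
missing mass can be placed at $(1,\ldots,1)$. By Theorem~\ref{thm:bgl},
for a constant $K_1\geq1$ our family is covered by $\exp(C2^LV/K_1)$ balls
of radius $K_1\eta$ in $L^2$. Fix $K_1$ so large that one of these balls
contains at least $\exp(c\,2^LV/2)$ members. Subtract one member $F_*$
from all the members in this ball. The resulting functions $f$ satisfy
$\|f\|_2\leq2K_1\eta$.

Truncate them to the range $[-K_2\eta,K_2\eta]$. Since
\[
 \int_{\{|f|>K_2\eta\}}|f|^{4/3}\leq(K_2\eta)^{-2/3}\|f\|_2^2,
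\]
this changes each of them by at most $\eta/4$ in $L^{4/3}$ if $K_2$ is a
large constant. The truncated functions are thus $\eta/2$-separated in
$L^{4/3}$, and hence in $L^2$. Apply Theorem~\ref{thm:mv} after dividing
by $K_2\eta$. It shows that they $c\eta$-shatter a set of at least
$c\,2^LV$ points. The same set is shattered before truncation, and
therefore also by $\{F_\rho:\rho\in\cD\}$.

Given $n$, choose $L$ so that this set has at least $n$ points and
$2^LV\asymp n$, and keep $n$ of the points. The functions $F_\rho$ are
$2$-Lipschitz in each variable. At the price of halving the gap, we may
thus move the points slightly, so that they lie in $(0,1)^d$ and have
distinct values in every coordinate.

The convex hull of the $2^n$ shattering value vectors contains the cube
between the two sets of levels, since its support function dominates that
of the cube. As $\cD$ is convex, there are $\rho_\alpha\in\cD$ such that,
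at each of the $n$ points,
\[
 F_{\rho_\alpha}(p)-F_{\rho_0}(p)=\eta'\alpha_p,
 \qquad
 \eta'\asymp n^{-1}\log^{d-1/2}n.
\]

\emph{Step 5: fixing the margins.} Extend each $\rho=\rho_\alpha$ to
$[0,2]^2\times[0,1]^{d-2}$ by giving it the values
\begin{align*}
 &2-\textstyle\int_0^1\rho(x',y,z)\,dx'&&\text{if }y\leq1<x,\\
 &2-\textstyle\int_0^1\rho(x,y',z)\,dy'&&\text{if }x\leq1<y,\\
 &\textstyle\int_0^1\int_0^1\rho(x',y',z)\,dx'\,dy'&&\text{if }x,y>1.
\end{align*}
The extension is nonnegative, its integrals over $x$ and over $y$ are
identically $2$, and its total mass is $4$. The coordinates of the $n$
points divide the enlarged box into cells indexed by $\{0,\ldots,n\}^d$.
Let $\gamma_\alpha$ be the array of cell masses divided by $\eta'$, and
let $\Omega$ be the set of rank vectors of the points. Then (1)--(3) hold.
\end{proof}

\subsection{Interleaving the subtrees}

We use Proposition~\ref{prop:free} as follows. On the $\ell$-th axis,
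take $n$ disjoint closed intervals or points, indexed by $p\in\Omega$ and
arranged in the order of $p_\ell$. Choose $n+1$ breakpoints that
\emph{interlace} them: one before the first, one in each gap, and one
after the last. Place the masses $\gamma_\alpha$ on the resulting grid,
and let $G_\alpha$ be their distribution function.

The $G_\alpha$ are $d$-distributions with common margins. By~(1),
$G_\alpha-G_0=\alpha_p$ on the product of the $d$ sets indexed by $p$.
By~(2), $G_\alpha-G_0$ vanishes at $(x,y,z)$ unless $x$ and $y$ both lie
between the extreme breakpoints of their axes.

The three kinds of pads have different shapes, so each kind needs its own
family of $n$ copies. For this reason we index the subtrees by
$\Omega^3$.

\begin{proposition}\label{prop:lower-d}
Let $h$ be sufficiently large and $N=A^{4h}$. There are exact data $D$
that are $(N/2)$-compatible with $\cQ_d$ and satisfy
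$\delta_2(D)\gtrsim N^{-1}\log^{d-1/2}N$.
\end{proposition}

\begin{proof}
Put $T=4h$ and $n=A^h$, and take $\Omega$ from
Proposition~\ref{prop:free}. Label the $n^3$ nodes of level $h$ by the
triples $c=(i,a,b)\in\Omega^3$.

Call the variables of level less than $h$ and the equations of level at
most $h$ \emph{local}, and call all others \emph{global}. The subtrees
rooted at level $h$ are copies of one tree. We write $v^c$ and $e^c$ for
the copies, in the subtree $c$, of its local variables $v$ and its local
equations $e$. A global equation contains only global variables. The only
global variables in $e^c$ belong to the node $c$.

\emph{The layout.} All intervals below are closed. Each lies in the
interior of its parent, and intervals with the same parent are disjoint.

On the first axis choose disjoint \emph{columns} $X_a$, $a\in\Omega$,
ordered by $a_1$. In $X_a$ choose a \emph{block} $X_{a,v}$ for every local
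$v$. In this block choose \emph{strips} $X_{a,v,i}$, ordered by $i_1$. In
the interior of this strip choose the $n$ numbers $x_{v^c}$, where
$c=(i,a,b)$, ordered by $b_1$.

On the second axis choose disjoint \emph{rows} $Y_b$, ordered by $b_2$. In
$Y_b$ choose a block $Y_{b,e}$ for every local $e$. In this block choose
strips $Y_{b,e,i}$, ordered by $i_2$. In this strip choose \emph{bands}
$Y_{b,e,i,\ell}$, $1\leq\ell<s$, in increasing order. In the interior of
the $\ell$-th band choose the $n$ numbers $y_{e^c,\ell}$, ordered by
$a_2$.

For $3\leq j\leq d$, let the coordinate of $z_c$ on the $j$-th axis be
$n^2i_j+na_j+b_j$. If two of the indices $i,a,b$ are fixed, these numbers
are ordered by the $j$-th coordinate of the third index. The slab of
$v^c$ and the wire of $e^c$ are, respectively,
\[
 X_{a,v,i}\times Y_b\times\{z_c\}
 \qquad\text{and}\qquad
 X_a\times Y_{b,e,i}\times\{z_c\}.
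\]

Give every global variable $v$ a strip $[x_v^-,x_v^+]$ of its own, with
midpoint $x_v$, inside a column and disjoint from all blocks. For a
variable of the node $(i,a,b)$ we use the column $X_a$. Let
$[w_v^-,w_v^+]$ contain all the sets $Y_b\times\{z_c\}$ in its interior.

Similarly, give every global equation $e$ a strip $[y_{e,0},y_{e,s}]$ of
its own, equally subdivided, inside a row and disjoint from all blocks.
Let $[x_e^-,x_e^+]$ contain all columns in its interior, and let $z_e$ be
any of the points $z_c$. Then \eqref{eq:cross} holds.

\emph{Shared supplies.} We form groups of $n$ pads by letting one of the
indices $i,a,b$ vary. On the axes $3,\ldots,d$, the breakpoints of a
group interlace the coordinates of its $n$ points $z_c$. On the first two
axes they are chosen as follows.
\begin{enumerate}
\item[(a)] \emph{The pads $P_{v^c}$ with $v,i,a$ fixed.} The
$x$-breakpoints lie in the interior of $X_{a,v,i}$ and interlace the
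numbers $x_{v^c}$. The $y$-breakpoints interlace the rows.

A marked point whose first coordinate is interior to $X_{a,v,i}$ belongs
to one of these pads. If $c=(i,a,b)$ is the index of that pad, the point
lies in $\{x_{v^c}\}\times Y_b\times\{z_c\}$.

\item[(b)] \emph{The pads $P_{e^c,\ell}$ with $e,\ell,i,b$ fixed.} The
$x$-breakpoints interlace the columns. The $y$-breakpoints lie in the
band $Y_{b,e,i,\ell}$ and interlace the numbers $y_{e^c,\ell}$.

A marked point whose second coordinate is in this band belongs to one of
these pads, and it lies in $X_a\times\{y_{e^c,\ell}\}\times\{z_c\}$.

\item[(c)] \emph{The pads $O_{e^c,\ell}$ with $e,\ell,a,b$ fixed, when
the $\ell$-th variable $v$ of $e$ is local.} The breakpoints lie in the
blocks $X_{a,v}$ and $Y_{b,e}$ and interlace their strips.

A marked point with $(x,y)\in X_{a,v}\times Y_{b,e}$ is neither a corner
nor a reading. It is therefore a crossing point of a copy of $v$ with a
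copy of $e$, and these belong to the same subtree. So it belongs to one of
these pads, and it lies in $X_{a,v,i}\times Y_{b,e,i}\times\{z_c\}$.
\end{enumerate}
In each case, the relevant sets are ordered on every axis by the
corresponding coordinate of the varying index. The construction preceding
the proposition thus gives (S1) at cost $O(n/\log^{d-1/2}n)$.

\emph{Individual supplies.} The remaining pads are $P_v$ for global $v$,
$P_{e,\ell}$ for global $e$, and $O_{e,\ell}$ when the $\ell$-th variable
$v$ of $e$ is global. Each forms a group by itself. For small $\zeta>0$,
these pads are cut out of the set of marked points by the respective
conditions
\begin{gather*}
 x\in[x_v-\zeta,x_v+\zeta),
 \qquad
 y\in[y_{e,\ell}-\zeta,y_{e,\ell}+\zeta),\\
 (x,y)\in[x_v^--\zeta,x_v^++\zeta)\times[y_{e,0}-\zeta,y_{e,s}+\zeta).
\end{gather*}
For the last condition, note that a global variable occurs in at most one
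of the equations that share a strip. Complete each condition to a box
whose other sides extend beyond all marked points.
Lemma~\ref{lem:hyperplane}, with $R=1$ and $k=d$, gives (S1) at cost
$O(1)$.

\emph{Flatness.} The strip $X_{a,v,i}$ contains breakpoints only of the
group (a) with these indices, and that group has no breakpoint in a row.
The strip $Y_{b,e,i}$ contains breakpoints only of groups (b), and those
have no breakpoint in a column.

The strip of a global variable $v$ contains breakpoints only of the
supply of $P_v$. The strip of a global equation $e$ contains breakpoints
only of the supplies of the pads $P_{e,\ell}$. On the other axes, the
breakpoints of these supplies lie beyond all marked points. Hence every
supply satisfies (S2).

\emph{Total cost.} There are $O(n^2A^{h-t})$ shared groups on each level
$t\leq h$. Individual groups occur only on the levels $t\geq h$, where
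there are $O(NA^{-t})$ of them. Since $A\geq4$ and $N=n^4$,
\[
 \sum_{\cG}2^{t(\cG)}M_{\cG}
 \lesssim\frac{N}{\log^{d-1/2}n}\sum_{t=0}^h\Bigl(\frac2A\Bigr)^t
 +N\sum_{t=h}^T\Bigl(\frac2A\Bigr)^t
 \lesssim\frac{N}{\log^{d-1/2}N}.
\]
Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and
Corollary~\ref{cor:certificates}]
The upper bounds were proved in Section~\ref{sec:upper}. Given $m\geq2$,
choose the least $N\geq2m$ allowed in Proposition~\ref{prop:lower-k} if
$k<d$, or in Proposition~\ref{prop:lower-d} if $k=d$. Then $N\asymp m$.
The resulting exact data are $m$-compatible with $\cQ_k$, and
$\delta_k(D)\geq\delta_2(D)$ is at least a constant multiple of the
right-hand side of \eqref{eq:main}. The corollary follows from
$m(\eps)=\min\{m:\eps_{d,k}(m)\leq\eps\}$.
\end{proof}

\section{Conclusion and outlook}

In every fixed dimension and for every $2\leq k\leq d$, we found the
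exact order of the error with which $m$-point tests decide finite
interpolation. The Farkas criterion can be confined to a subset of the
data whose size depends only on $d$ and on the tolerance $\eps$. For
copulas this size is nearly linear in $1/\eps$. For supermodular
quasi-copulas in dimension $d\geq3$ it has order $\eps^{-(d-1)}$, although
two points suffice for general quasi-copulas. The inconsistency of the
extremal data is always witnessed by two-dimensional rectangles.

Two questions remain open. We have not estimated how the constants depend
on $d$, so the results do not cover dimensions that grow with $m$. Also,
the proof of Lemma~\ref{lem:halving} starts from a certificate for the
full data. It would be useful to know how quickly a subset of optimal
order can be found without first solving the full linear program.

\end{document}
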